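\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Covariance of adapted random matrices]{Estimating the covariance of adapted random matrices: a characterization for weakly regular invariant families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_1,\dots,B_N$, $N\ge n$, be an adapted sequence of $n\times n$ positive semi-definite random matrices whose conditional laws have mean $I_n$ and belong to a given orthogonally invariant family. Assume that the quadratic forms have a uniformly bounded moment of some order $p>1$. We determine the worst-case value of $\E\Vert\frac1N\sum B_t-I_n\Vert$ up to constant factors and an additive term, which is of order $\sqrt{n/N}$ when $p\ge2$ or $\Vert B_t\Vert=O(n)$. The answer is given by a short recursion involving one random matrix at a time. For these families it yields a necessary and sufficient condition for a sample size proportional to $n$, in place of the strong regularity assumptions of Srivastava--Vershynin and Youssef. In the same setting, we obtain an integral test deciding how far the threshold in those assumptions can be raised, and we show that the tails of the compressions $\Vert PBP\Vert$ alone cannot give a necessary and sufficient condition.
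\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be an isotropic random vector in $\R^n$. At least $n$ samples are needed before its sample covariance matrix can be close to $I_n$ in operator norm. When $\Vert X\Vert_2^2=O(n)$, Rudelson \cite{Ru} showed that order $n\log n$ is enough, and in general the logarithm is necessary. Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT} removed it for log-concave vectors. Srivastava and Vershynin \cite{SV} removed it under a tail assumption on the marginals of all dimensions, by running the barrier argument of \cite{BSS} with random increments. They also pointed to the problem of describing exactly when it can be removed.

Building on \cite{SHS}, Youssef \cite{Y} carried their theorem from $XX\tp$ to positive semi-definite matrices $B$ of any rank with $\E B=I_n$. His strong regularity hypothesis is that, for some $c,\eta>0$ and every non-zero orthogonal projection $P$,
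\begin{equation}\tag{MSR}
\PP(\Vert PBP\Vert\ge y)\le c\,y^{-1-\eta}\qquad\text{for } y\ge c\rank P .
\end{equation}
It guarantees expected error $\varepsilon$ with $O(n\varepsilon^{-2-2/\eta})$ samples. For the smallest eigenvalue he only needs weak regularity: for some $p>1$ and $\kappa\ge1$,
\begin{equation}\tag{MWR}
\E\langle Bx,x\rangle^p\le\kappa^p\qquad\text{for } x\in S^{n-1}.
\end{equation}

For independent vectors with $\Vert X\Vert_2^2=O(n)$, the works \cite{V,MP,GLPT} led to Tikhomirov's theorem \cite{Ti} that weak regularity alone gives a linear sample size; see also \cite{AZ,JMSW}. These arguments rely on independence. The barrier argument uses only the conditional law of each summand given the earlier ones, so it also covers adapted sums, such as the quadratic variation of a vector martingale. For adapted sums under finite moment assumptions, the results we know of either carry a logarithm of the dimension \cite{Tr,KS} or come from the barrier method and assume a condition of type (MSR) \cite{SV,Y,CT}.

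The purpose of this paper is to find the regularity that adapted sums really need on top of (MWR). All the hypotheses above are unaffected by a change of orthonormal basis, so we treat an arbitrary hypothesis with this property.

\begin{defi}
Let $n\ge2$, $1<p\le2$ and $\kappa\ge1$. A \emph{weakly regular invariant family} is a non-empty set $\CC$ of laws of $n\times n$ positive semi-definite random matrices which have mean $I_n$ and satisfy {\rm(MWR)}, and which is stable under $B\mapsto UBU\tp$ for orthogonal $U$. We write $B\in\CC$ when the law of $B$ is in $\CC$.

A \emph{$\CC$-sequence} is a sequence $(B_t)$ adapted to a filtration $(\mathcal F_t)$ such that the conditional law of $B_t$ given $\mathcal F_{t-1}$ is almost surely in $\CC$. We put
$$
V_N=V_N(\CC)=\sup\ \E\Big\Vert\sum_{t=1}^N(B_t-I_n)\Big\Vert ,
$$
the supremum being over all $\CC$-sequences.
\end{defi}

If (MWR) holds with an exponent above $2$, we use it with $p=2$. The family may consist of the rotations of a single law, or of all the laws obeying some moment or tail bounds. Throughout, $N\ge n$, and
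$$
R=R_N=n\vee\sup_{B\in\CC}\E\max_{t\le N}\Vert B^{(t)}\Vert,\qquad
b=b_N=\sqrt{nN}\,(R/n)^{1-p/2},
$$
where the $B^{(t)}$ are independent copies of $B$. If $p=2$ or $R=O(n)$, then $b$ is of order $\sqrt{nN}$, which is the error made by independent Gaussian vectors.

\begin{defi}[Profile]
For $j\ge0$, let $k_j=n2^{-2^j}$ and let $\Pi_j$ be the projection onto the first $\lfloor k_j\rfloor$ coordinates. Let $J=\lfloor\log_2\log_2n\rfloor$, the last index with $k_j\ge1$. Start from $a_0=R$ and $D_0=R\,\Pi_0$. For $1\le j\le J$, let $a_j$ be the smallest number such that
$$
\PP\big(\Vert D_{j-1}+\Pi_0B\Pi_0\Vert>a_j\big)\le\frac{k_{j-1}}N\qquad\text{for all }B\in\CC,
$$
and put $D_j=D_{j-1}+(a_j-a_{j-1})\Pi_j$. We call $(a_j)$ the \emph{profile} of $\CC$ and set $\Lambda_N=\Lambda_N(\CC)=a_J$.
\end{defi}

Thus $a_j$ is the height to which a single sample lifts the diagonal matrix $D_{j-1}$ about $k_{j-1}$ times out of $N$. No sum of random matrices and no filtration enters this definition. Our main result says that it nevertheless computes $V_N$.

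\begin{theo}\label{main}
For every weakly regular invariant family and every $N\ge n$,
$$
C^{-1}(\Lambda_N+b_N)\le V_N+b_N\le C(\Lambda_N+b_N),
$$
where $C$ depends only on $p$ and $\kappa$. The same holds with $b_N$ replaced by $N(n/N)^{1-1/p}$.
\end{theo}

In particular, for such families $\CC_n$ with common $p$ and $\kappa$,
$$
\lim_{K\to\infty}\sup_n\frac{V_{Kn}(\CC_n)}{Kn}=0
\quad\Longleftrightarrow\quad
\lim_{K\to\infty}\sup_n\frac{\Lambda_{Kn}(\CC_n)}{Kn}=0 .
$$
For matrices of norm $O(n)$, the single number $\Lambda_n$ governs every sample size.

\begin{cor}\label{bounded}
Let $\CC$ be a weakly regular invariant family whose members satisfy $\Vert B\Vert\le Kn$ almost surely. With constants depending only on $p,\kappa,K$,
$$
V_N+\sqrt{nN}\asymp\Lambda_n+\sqrt{nN}\qquad\text{for all }N\ge n .
$$
Hence, for $\varepsilon\in(0,1)$, $N\ge C(n/\varepsilon^2+\Lambda_n/\varepsilon)$ gives $V_N\le\varepsilon N$, and a linear sample size suffices if and only if $\Lambda_n=O(n)$.
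\end{cor}

For these families, the crude bound $V_n=O(n)$ therefore already forces the rate $V_N/N=O(\sqrt{n/N})$ for all $N\ge n$.

We give two applications. The first determines how much room there is in (MSR). Let $g:(0,1]\to[0,1]$ be non-decreasing, with $g(x)/x$ non-increasing. Let $\CC_g$ be the family of all positive semi-definite laws with mean $I_n$ which satisfy (MWR) and, for every non-zero orthogonal projection $P$,
\begin{equation}\label{MSRg}
\PP(\Vert PBP\Vert\ge y)\le c\,y^{-1-\eta}\qquad\text{for } y\ge c\rank P+n\,g\Big(\frac{\rank P}{n}\Big).
\end{equation}

\begin{theo}\label{test}
Let $\kappa\ge4$, and let $c\ge c_0(\eta)$ be large enough. For $n\le N\le n^{1+\eta}$,
$$
V_N(\CC_g)\asymp\sqrt{nN}+n\int_{1/n}^{1/2}\frac{g(x)}{x\log(1/x)}\,dx ,
$$
with constants depending only on $p,\kappa,c,\eta$. The lower bound is attained with matrices of rank one.
\end{theo}

For example, let $0<\alpha\le2$ and add $n/(\log\log(e^en/k))^{\alpha}$ to the threshold $ck$ for projections of rank $k$ in (MSR), keeping (MWR). A linear sample size survives as $n\to\infty$ exactly when $\alpha>1$.

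The second application explains why the profile involves a whole chain of subspaces. Say that two families have the \emph{same projection tails} if the supremum of $\PP(\Vert PBP\Vert\ge y)$ over $B$ is the same for both, for every orthogonal projection $P$ and every $y>0$.

\begin{theo}\label{tails}
{\rm(i)} If two families as in Corollary~\ref{bounded} have the same projection tails, then $\Lambda_n(\CC')\le C\log(J+2)\,\Lambda_n(\CC)$, where $C$ depends only on $K$.

{\rm(ii)} For all large $n$ there are two such families, with $p=2$, $\kappa=7$, $K=2$ and the same projection tails, for which
$$
V_N(\CC)\le C\sqrt{nN},\qquad V_N(\CC')\ge C^{-1}n\log\log\log n-C\sqrt{nN}
$$
for all $N\ge n$, where $C$ is universal.
\end{theo}

So no condition on the projection tails of a family is both necessary and sufficient. All these statements concern the worst adapted sequence. We do not claim a characterization for independent samples, or without (MWR).

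The upper bound starts with a barrier argument, using the power potentials of \cite{ALO,LS}. The part of a sample that would move the barrier too far is set aside, and is then sorted into levels whose sizes decrease doubly exponentially. This borrows the idea of layered induction from \cite{ABKU}, and is close in spirit to the greedy colouring in \cite{Ti}. The main point is that the cost of a level is measured by nearby increments of the profile. The lower bound rests on the convexity of a value function, as in Burkholder's method for martingale inequalities.

Section~2 gives basic properties of the profile and deduces Corollary~\ref{bounded} and Theorem~\ref{test}. Section~3 reduces Theorem~\ref{main} to Theorems~\ref{lower} and~\ref{edges}, which are proved in Sections~4 and~5. The latter uses Theorem~\ref{overflow}, proved in Section~6. Section~7 contains the proof of Theorem~\ref{tails}. The letter $C$ denotes constants depending only on $p$, $\kappa$ and, when they are present, $K$, $c$, $\eta$.

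\section{The profile and examples}

We write $\langle S,T\rangle=\Tr(ST)$ for symmetric matrices, and identify a scalar $u$ with $uI_n$.

\subsection{First properties}

\begin{lem}\label{basic}
Let $B\in\CC$, let $T,W\succeq0$, and let $\Omega$ be an event. Then
\begin{gather}
\E\langle W,B\rangle\langle T,B\rangle^{p-1}\le\kappa^p\Tr W\,(\Tr T)^{p-1},\label{holder}\\
\E\langle W,B\rangle\one_\Omega\le\kappa\Tr W\;\PP(\Omega)^{1-1/p},\label{holder2}\\
\E\Vert B\Vert\one_{\{\Vert B\Vert>2R\}}\le 2R/N,\qquad \PP(\Vert B\Vert>2R)\le 1/N.\label{trunc}
\end{gather}
Moreover, $0\le a_j-a_{j-1}\le2R$ for $1\le j\le J$.
\end{lem}

\begin{proof}
Diagonalizing $T$ and using Minkowski's inequality gives $\Vert\langle T,B\rangle\Vert_{L_p}\le\kappa\Tr T$. In particular $R$ is finite, and H\"older's inequality gives \eqref{holder} and \eqref{holder2}.

With probability at least $1/2$, $N$ independent copies of $B$ all have norm at most $2R$. Restricting to the event that exactly one exceeds $2R$, we get $R\ge\frac N2\E\Vert B\Vert\one_{\{\Vert B\Vert>2R\}}$, which proves \eqref{trunc}. The last assertion follows by induction, because $\Vert D_{j-1}\Vert=a_{j-1}$ and $1/N\le k_{j-1}/N<1$.
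\end{proof}

For $1\le j\le J$, put $\Delta_{i,j}=\Pi_i-\Pi_{i+1}$ if $0\le i<j-1$, and $\Delta_{j-1,j}=\Pi_{j-1}$. Then $D_{j-1}=\sum_{i<j}a_i\Delta_{i,j}$, so the inequality $\Vert D_{j-1}+\Pi_0B\Pi_0\Vert\le a_j$ is the case $\mu=a$ of
\begin{equation}\label{step}
\Pi_0B\Pi_0\preceq\sum_{i<j}(\mu_j-\mu_i)\Delta_{i,j}.
\end{equation}

\begin{lem}\label{compare}
Let $R_N\le\mu_0\le\dots\le\mu_J$. Suppose that for each $1\le j\le J$ and $B\in\CC$, \eqref{step} fails with probability at most $k_{j-1}/N$. Then $\Lambda_N\le\mu_J$. The hypothesis holds automatically at every $j$ with $\mu_j-\mu_{j-1}\ge2R_N$.
\end{lem}

\begin{proof}
If $a_i\le\mu_i$ for $i<j$, then \eqref{step} implies $\Vert D_{j-1}+\Pi_0B\Pi_0\Vert\le\mu_j$, and so $a_j\le\mu_j$. The last sentence follows from \eqref{trunc}.
\end{proof}

We record two standard facts. If $Q_r$ are mutually orthogonal projections with sum $Q$, and $\omega_r>0$ satisfy $\sum\omega_r^{-1}\le1$, the Cauchy--Schwarz inequality gives
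\begin{equation}\label{pinch}
QBQ\preceq\sum_r\omega_rQ_rBQ_r\qquad\text{for }B\succeq0 .
\end{equation}
Next, let $X$ be either a centered Gaussian vector with covariance at most $I_n$, or uniform on the sphere of radius $\sqrt d$ of a $d$-dimensional subspace. If $P$ is a projection of rank $r$, then
\begin{equation}\label{sphere}
\PP(\Vert PX\Vert_2^2\ge y)\le e^{-y/8}\qquad\text{for }y\ge8r .
\end{equation}
Indeed, $\E\exp(\Vert PX\Vert_2^2/4)\le2^{r/2}$ in the Gaussian case, and the spherical case follows by Jensen's inequality in the radial variable.

\subsection{Matrices of bounded norm}

\begin{proof}[Proof of Corollary~\ref{bounded}]
Here $R_N\asymp n$ and $b_N\asymp\sqrt{nN}$. Lemma~\ref{compare} gives $\Lambda_n\le\Lambda_N$. By Theorem~\ref{main}, it remains to show that $\Lambda_N\le2\Lambda_n+C\sqrt{nN}$.

Let $(a_j)$ be the profile for sample size $n$, and put $a_{J+1}=a_J$. Let $j_0\ge0$ be the least integer with $2^{2^{j_0}}\ge N/n$, and define
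$$
\mu_j=R_N+a_j+a_{j+1}+2R_N\,\#\{1\le i\le j:\ i\le j_0\text{ or }i=J\}.
$$
To apply Lemma~\ref{compare}, we need only consider $j_0<j<J$. Outside an event of probability $k_j/n\le k_{j-1}/N$, we have $\Pi_0B\Pi_0\preceq a_{j+1}\Pi_0-D_{j-1}$. This implies \eqref{step}, because $a_{j+1}-a_i\le\mu_j-\mu_i$ for $i<j$. Hence $\Lambda_N\le2\Lambda_n+(2j_0+3)R_N$, as required.
\end{proof}

\subsection{Raising the threshold in (MSR)}

\begin{proof}[Proof of Theorem~\ref{test}]
Let $\Sigma=\sum_{i<J}g(k_i/n)$. Each interval $[k_{i+1}/n,k_i/n]$ has mass $\log2$ for the measure $dx/(x\log(1/x))$. As $g$ is monotone and bounded by $1$, the integral in the statement is $\Sigma\log2+O(1)$.

\emph{Upper bound.} We show that for every $N\ge n$,
\begin{equation}\label{profile-g}
\Lambda_N\le C\big(n+N^{1/(1+\eta)}+n\Sigma\big).
\end{equation}
Integrating \eqref{MSRg} with $P=I_n$ gives $R\le C(n+N^{1/(1+\eta)})$, so we may assume $J\ge1$. For $i<J$ put
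$$
y_i=ck_i+ng(k_i/n)+\big(cJN/\sqrt n\big)^{1/(1+\eta)} .
$$
Outside an event of probability $\sqrt n/N\le k_{J-1}/N$, we have $\Vert\Pi_iB\Pi_i\Vert\le y_i$ for all $i<J$.

Cut the indices into the intervals $\mathcal I_r=\{i<J:4^{-r-1}y_0<y_i\le4^{-r}y_0\}$, $r\ge0$. Let $\mu_0=R$ and, for $i\in\mathcal I_r$,
$$
\mu_{i+1}-\mu_i=8y_i+4\cdot2^{-r}y_0\one_{\{i=\max\mathcal I_r\}} .
$$
Fix $j$, let $\mathcal I_{r_*}$ be the interval containing $j-1$, and put $Q_r=\sum_{i\in\mathcal I_r,\,i<j}\Delta_{i,j}$. Then $\Vert Q_rBQ_r\Vert\le4^{-r}y_0$. Apply \eqref{pinch} with $\omega_{r_*}=2$ and $\omega_r=2^{r+2}$ for $r<r_*$. For $i\in\mathcal I_r$ with $i<j$, we have $\omega_r4^{-r}y_0\le\mu_j-\mu_i$: use the increment at $j-1$ if $r=r_*$, and the increment at $\max\mathcal I_r$ otherwise. Thus \eqref{step} holds, and $\Lambda_N\le R+16\sum_{i<J}y_i$. This proves \eqref{profile-g}. When $N\le n^{1+\eta}$ we have $b_N\asymp\sqrt{nN}$, and Theorem~\ref{main} gives the upper bound.

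\emph{Lower bound.} We work in the subfamily of laws of rank one. By \eqref{sphere}, it contains $XX\tp$ for $X$ standard Gaussian. The off-diagonal part of one column of $\sum X_tX_t\tp$ then shows that $V_N\ge C^{-1}\sqrt{nN}$.

Fix $i<J$, and put $k=\lfloor k_i\rfloor$, $z=ng(k/n)/8$ and $\pi=(k/n)^{2+\eta}$. With probability $\pi$, let $X$ be uniform on the sphere of radius $\sqrt z$ in the range of $\Pi_i$. Otherwise, let $X$ be a centered Gaussian vector with covariance $(I_n-\frac{\pi z}k\Pi_i)/(1-\pi)\preceq2I_n$. Then $X$ is isotropic, and $\E\langle X,x\rangle^4\le3\pi(z/k)^2+12\le16$ for unit $x$.

Let us check \eqref{MSRg} for $XX\tp$ and a projection of rank $r$. The Gaussian part contributes at most $e^{-y/16}$. The spherical part contributes nothing if $r\ge k$ or $z=0$, since then $y>z$. Otherwise $y\ge ng(r/n)\ge8zr/k$, and by \eqref{sphere} it contributes at most
$$
\pi e^{-yk/(8z)}\le(k/n)^{1+\eta}e^{-yk/n}\le C(\eta)\,y^{-1-\eta}.
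$$
So $XX\tp\in\CC_g$ once $c\ge c_0(\eta)$.

Consider the profile for sample size $n$, and choose an integer $h$ with $2^{h-2}>2+\eta$. Since $k/n\ge2^{-2^{i+1}}$, we have $\pi>k_{i+h-1}/n$. If $i+h\le J$, it follows that
$$
a_{i+h}\ge a_i+z\ge a_i+ng(k_i/n)/16 .
$$
Summing over $i$, and using $\Lambda_n\ge n$ for the remaining terms of $\Sigma$, gives $n\Sigma\le C\Lambda_n\le C\Lambda_N$. Theorem~\ref{main} finishes the proof.
\end{proof}

\begin{Rq}
The proof of \eqref{profile-g} does not need $c$ or $\kappa$ to be large. Since {\rm(MSR)} implies {\rm(MWR)} with $p=\min(2,1+\eta/2)$, the case $g=0$ shows that under {\rm(MSR)}, $Cn\varepsilon^{-\max(2,\,1+2/\eta)}$ adapted samples give expected error $\varepsilon\in(0,1)$. Up to the value of the constant, this contains the main theorem of \cite{Y}.
\end{Rq}

\section{Proof of Theorem~\ref{main}}

We write $\E_{t-1}$ for the conditional expectation given $\mathcal F_{t-1}$, and put $\widetilde B=B\one_{\{\Vert B\Vert\le2R\}}$. For a $\CC$-sequence, Lemma~\ref{basic} holds conditionally, with $\mathcal F_{t-1}$-measurable $T$ and $W$. In particular,
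\begin{equation}\label{mean}
1-2R/N\preceq\E_{t-1}\widetilde B_t\preceq1 .
\end{equation}
The two halves of Theorem~\ref{main} come from the following results, in which $\CC$ is a weakly regular invariant family and $N\ge n$.

\begin{theo}\label{lower}
We have $\Lambda_N\le\frac43V_N+C(R+b)$.
\end{theo}

\begin{theo}\label{edges}
For every $\CC$-sequence, the sum $S=\sum_{t\le N}B_t$ satisfies
$$
\E\lambda_{\min}(S)\ge N-C(R+b),\qquad \E\lambda_{\max}(S)\le N+C(\Lambda_N+b).
$$
\end{theo}

\begin{proof}[Proof of Theorem~\ref{main}]
For independent copies of $B\in\CC$, L\'evy's inequality and symmetrization give $\E\max_t\Vert B^{(t)}-I_n\Vert\le4V_N$. So $R\le4V_N+n$. As $n\le b$, Theorem~\ref{lower} yields $\Lambda_N\le C(V_N+b)$.

For the converse we write, as in \cite{SV,Y},
$$
\Vert S-N\Vert\le\lambda_{\max}(S)-\lambda_{\min}(S)+\Big\vert\frac1n\Tr S-N\Big\vert .
$$
The variables $z_t=\frac1n\Tr\widetilde B_t$ lie in $[0,2R]$, so $\E_{t-1}z_t^2\le(2R)^{2-p}\kappa^p$. By orthogonality of martingale differences and \eqref{trunc}, the last term has expectation at most $(N(2R)^{2-p}\kappa^p)^{1/2}+4R\le C(b+R)$. Since $R\le\Lambda_N$, Theorem~\ref{edges} gives $V_N\le C(\Lambda_N+b)$.

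Finally, put $\beta=N(n/N)^{1-1/p}\ge n$. Then
\begin{equation}\label{beta}
b=\beta^{p/2}R^{1-p/2}\le\beta+R .
\end{equation}
As $R\le\min(\Lambda_N,4V_N+n)$, both estimates remain true with $\beta$ in place of $b$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}

For a symmetric matrix $S$ and an integer $T\ge0$, define
$$
v_T(S)=\sup\ \E\lambda_{\max}\Big(S+\sum_{t\le T}(B_t-I_n)\Big),
$$
the supremum being over $\CC$-sequences. The function $v_T$ is convex, non-decreasing, $1$-Lipschitz and invariant under orthogonal conjugation. It satisfies $v_T(S+u)=v_T(S)+u$ and $v_T(S)\ge\lambda_{\max}(S)$. Moreover, for $T\ge1$,
\begin{equation}\label{dp}
v_T(S)\ge\E\, v_{T-1}(S+B)-1\qquad\text{for }B\in\CC .
\end{equation}
To see this, partition the symmetric matrices into countably many Borel sets of small diameter. Take $B_1=B$, and continue with an independent sequence which is nearly optimal on the set containing $S+B-I_n$.

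The block diagonal part of $S$, for any orthogonal decomposition of $\R^n$, is an average of conjugates of $S$. Passing to it therefore cannot increase $v_T$. This will let us build up the profile one eigenvalue at a time.

With $\beta$ as in \eqref{beta}, let $j_0\ge2$ be the least integer such that $2^{2^{j_0}}\ge\beta/R=(b/R)^{2/p}$. Then $j_0\le C(1+b/R)$, so by Lemma~\ref{basic},
\begin{equation}\label{start}
a_{\min(j_0,J)}\le C(R+b).
\end{equation}
We may thus assume $j_0<J$. Let $E_m$ be the projection onto the first $m$ coordinates, and put $m_j=2\lfloor k_j\rfloor$ and $\pi_j=k_{j-1}/N$. Note that $m_j\le\lfloor k_i\rfloor$ for $i<j$. For $j_0<j\le J$ and $0\le m\le m_j$, set
$$
S_{j,m}=\sum_{j_0<i<j}(a_i-a_{i-1})E_{m_i}+(a_j-a_{j-1})E_m .
$$

\begin{lem}\label{climb}
For $m<m_j$ and $T\ge1$,
$$
v_T(S_{j,m})\ge\pi_j\,v_{T-1}(S_{j,m+1})+(1-\pi_j)\,v_{T-1}(S_{j,m})-\kappa\pi_j^{1-1/p}.
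$$
\end{lem}

\begin{proof}
Write $S=S_{j,m}$, and let $F$ be the span of the coordinates $m+1,\dots,m+\lfloor k_0\rfloor$. We have $m+\lfloor k_i\rfloor\le m_i\le n$ for $i<j$. After shifting the coordinates by $m$, the restriction of $S$ to $F$ therefore dominates $D_{j-1}-a_{j_0}\Pi_0$.

Fix $\varepsilon>0$. By the minimality of $a_j$ and the invariance of $\CC$, there is $B\in\CC$ such that, with probability greater than $\pi_j$, some unit vector $w\in F$ satisfies
$$
\langle(S+B)w,w\rangle\ge a_j-a_{j_0}-\varepsilon .
$$
Enlarging the probability space, choose a sub-event $\Omega$ of probability exactly $\pi_j$.

On $\Omega$, take the block diagonal part of $S+B$ for the decomposition $\R^n=\R^m\oplus\R w\oplus F'$. The first two blocks are at least $a_j-a_{j_0}-\varepsilon$. By Cauchy's interlacing theorem, the ordered eigenvalues of the third are at least the diagonal entries $m+2,\dots,n$ of $S$. The block diagonal part thus dominates a conjugate of $S_{j,m+1}-\varepsilon$, and
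$$
v_{T-1}(S+B)\ge v_{T-1}(S_{j,m+1})-\varepsilon\qquad\text{on }\Omega .
$$
By \eqref{holder2}, $\E B\one_{\Omega^c}\succeq1-\kappa\pi_j^{1-1/p}$. Jensen's inequality on $\Omega^c$ gives
$$
\E\, v_{T-1}(S+B)\one_{\Omega^c}\ge(1-\pi_j)v_{T-1}(S)+1-\kappa\pi_j^{1-1/p}.
$$
Insert both bounds in \eqref{dp} and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Consider the Markov chain which moves from $(j,m)$ to $(j,m+1)$ with probability $\pi_j$ and otherwise stays put, where $(j,m_j)$ is identified with $(j+1,0)$. Start it at $(j_0+1,0)$, whose matrix is $0$. Let $\tau$ be the time at which it reaches $(J,m_J)$, whose matrix has largest eigenvalue $a_J-a_{j_0}$.

The expected time spent at level $j$ is $m_j/\pi_j\le2N2^{-2^{j-1}}$. Hence $\E\tau\le4N2^{-2^{j_0}}\le N/4$. Apply Lemma~\ref{climb} up to time $\min(\tau,N)$, and use $v_T(S_{j,m})\ge\lambda_{\max}(S_{j,m})\ge0$. We get
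$$
V_N\ge v_N(0)\ge\frac34(a_J-a_{j_0})-\kappa\sum_{j_0<j\le J}m_j\pi_j^{-1/p}.
$$
Since $m_j\pi_j^{-1/p}\le2\beta\,2^{-2^{j-1}}$, the sum is at most $4\beta\,2^{-2^{j_0}}\le4R$. Together with \eqref{start}, this proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{edges}}

In this section and the next, we fix
$$
\gamma=p-1,\qquad q=\lceil16/\gamma\rceil,\qquad L=64(R+b),\qquad M=L/R .
$$
A barrier argument will absorb all of $\widetilde B_t$ except for a remainder of small rank. The remainders are controlled by the next result, proved in Section~6.

\begin{theo}\label{overflow}
Let $(B_t)$ be a $\CC$-sequence. Let $T^{(t)}\succeq0$ be $\mathcal F_{t-1}$-measurable, with $\Tr T^{(t)}\le\frac nRM^{-q/2}$. If $(O_t)$ is adapted and
$$
0\preceq O_t\preceq\widetilde B_t,\qquad\rank O_t\le\langle T^{(t)},B_t\rangle,
$$
then $\E\Vert\sum_{t\le N}O_t\Vert\le C(\Lambda_N+L)$.
\end{theo}

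The remainders are produced by the following splitting.

\begin{lem}\label{split}
Given $X,T\succeq0$, one can write $X=X'+X''$ with $X',X''\succeq0$,
$$
\Vert T^{1/2}X'T^{1/2}\Vert\le1\qquad\text{and}\qquad\rank X''\le\langle T,X\rangle .
$$
\end{lem}

\begin{proof}
Take $X''=X^{1/2}QX^{1/2}$, where $Q$ is the spectral projection of $X^{1/2}TX^{1/2}$ for $(1,\infty)$.
\end{proof}

For symmetric $S$, define the potential
$$
\Phi(S)=\min_{u>\lambda_{\max}(S)}\Big\{u+\frac{L^{q+1}}{qn}\Tr(u-S)^{-q}\Big\}.
$$
Then $\Phi(S)\ge\lambda_{\max}(S)$ and $\Phi(0)\le2L$. At the minimizing $u$, put $H=L(u-S)^{-1}$ and $W=H^{q+1}/n$. The first order condition says that $\Tr W=1$.

\begin{lem}\label{barrier}
For $X\succeq0$, let $e(X)=\langle W,X\rangle\Vert H^{1/2}XH^{1/2}\Vert$. Then
$$
\Phi(S\pm X)\le\Phi(S)\pm\langle W,X\rangle+Ce(X)/L ,
$$
where for the plus sign we assume $\Vert H^{1/2}XH^{1/2}\Vert\le L/2$. Moreover, $\E\,e(\widetilde B)\le Cb^2/N$ for $B\in\CC$.
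\end{lem}

\begin{proof}
Put $Y=\pm H^{1/2}XH^{1/2}/L\preceq1/2$. Then
$$
L(u-S\mp X)^{-1}=H^{1/2}(1-Y)^{-1}H^{1/2}.
$$
The Lieb--Thirring inequality \cite{LT} states that $\Tr(H^{1/2}ZH^{1/2})^q\le\Tr H^qZ^q$ for $H,Z\succeq0$. Keeping the same $u$, we obtain
$$
\Phi(S\pm X)-\Phi(S)\le\frac L{qn}\Tr H^q\big((1-Y)^{-q}-1\big).
$$
The first assertion follows, since $(1-y)^{-q}\le1+qy+Cy^2$ for $y\le1/2$ and $Y^2\preceq\Vert Y\Vert\,\vert Y\vert$.

For the second, let $Q_0=I_n$ and let $Q_l$, $l\ge1$, be the spectral projection of $H$ for $(2^l,\infty)$. Then $H\preceq\sum_l2^{l+1}Q_l$ and $\rank Q_l\le n2^{-l(q+1)}$. Hence
$$
\Vert H^{1/2}\widetilde BH^{1/2}\Vert\le\sum_l2^{l+1}\Vert Q_l\widetilde BQ_l\Vert\le\sum_l2^{l+1}(2R)^{2-p}\langle Q_l,B\rangle^{\gamma}.
$$
By \eqref{holder} and the choice of $q$, we get $\E\,e(\widetilde B)\le CR^{2-p}n^{\gamma}=Cb^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edges}]
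Apply Lemma~\ref{barrier} with the minus sign at each step. By \eqref{mean},
$$
\E\,\Phi\Big(-\sum_{t\le N}\widetilde B_t\Big)\le2L-N+2R+Cb^2/L\le-N+CL .
$$
This gives the bound on $\lambda_{\min}$.

For $\lambda_{\max}$, we construct decompositions $\widetilde B_t=G_t+O_t$ recursively. Let $H$ be the matrix associated with $G_1+\dots+G_{t-1}$, and put $T^{(t)}=\frac4LH\one_{\{H>M/8\}}$. As $M\ge64$,
$$
\Tr T^{(t)}\le\frac{4n}L\Big(\frac8M\Big)^q\le\frac nRM^{-q/2}.
$$
Let $G_t$ and $O_t$ be the matrices $X'$ and $X''$ given by Lemma~\ref{split} for $\widetilde B_t$ and $T^{(t)}$. Since $H\preceq\frac M8+\frac L4T^{(t)}$, we have $\Vert H^{1/2}G_tH^{1/2}\Vert\le\frac M8\cdot2R+\frac L4=\frac L2$. Lemma~\ref{barrier} applies, and $G_t\preceq\widetilde B_t$, so
$$
\E\lambda_{\max}\Big(\sum_{t\le N}G_t\Big)\le2L+N+Cb^2/L\le N+CL .
$$
Theorem~\ref{overflow} bounds $\sum O_t$, and $\E\sum\Vert B_t-\widetilde B_t\Vert\le2R$ by \eqref{trunc}. Adding the three estimates finishes the proof, because $L\le64(\Lambda_N+b)$.
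\end{proof}

\section{Proof of Theorem~\ref{overflow}}

We shall maintain a matrix $A$ whose spectrum follows a dilated copy of the profile. Each $O_t$ is cut into a bounded number of pieces. The compression of a piece to a top eigenspace of $A$ is stored in an auxiliary matrix, called a reservoir. Its compression to the orthogonal complement is added to $A$.

\subsection{Notations}

Let $\rho=1+\gamma/2$, $\delta_{-1}=M^{-q/2}$ and $\delta_m=\delta_{m-1}^{\rho}$ for $m\ge0$. For $m\ge-1$, put
$$
K_m=n\delta_m,\qquad\psi_m=2^{m+2}K_m/R .
$$
We have $N(n/R)^\gamma=b^2/R\le M^2R$ and $M^2\le\delta_m^{-\gamma/4}$. Therefore
\begin{equation}\label{psi}
N\psi_m^\gamma\le2^{m+2}\delta_m^{3\gamma/4}R,\qquad N\psi_m^p\le4^{m+2}\delta_m^{\gamma/4}K_{m+1}.
\end{equation}
Since $\delta_m\le2^{-\rho^{m+1}}$, we also have
\begin{equation}\label{summable}
\sum_{m\ge-1}4^m\delta_m^{\gamma/4}\le C .
\end{equation}
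Let $\bar m$ be the least $m\ge1$ with $K_m<1$. Fix positive integers $s$ and $h$, depending only on $p$, such that $\frac{3\gamma}4\rho^{s-1}\ge2$ and $2^h\gamma/p\ge2$.

\subsection{Choosing the thresholds}

Extend the profile by $a_j=a_{j-1}+2R$ and $D_j=D_J$ for $j>J$. Then, for all $l\ge1$ and $B\in\CC$,
\begin{equation}\label{extended}
\PP\big(\Vert D_{l-1}+\Pi_0\widetilde B\Pi_0\Vert>a_l\big)\le k_{l-1}/N ,
\end{equation}
the event being empty for $l>J$.

The numbers $x_m=\log_2\log_2(1/\delta_m)\ge0$ form an arithmetic progression of step $\log_2\rho\in(0,1)$. Put $i(m)=\lfloor x_m\rfloor$ and $l(m)=i(m)+h+2$, so that
$$
K_m\le k_{i(m)},\qquad k_{l(m)-1}\le n\delta_m^{2^h}.
$$
Define $\theta_0=0$, $\theta_1=4(s+1)a_{l(1)}$ and
$$
\theta_m=\theta_{m-1}+2(s+1)\big(a_{l(m)}-a_{i(m-2)}\big)\qquad\text{for }m\ge2 .
$$
Consecutive intervals $[i(m-2),l(m)]$ overlap. Hence, for $m\ge1$ and $0\le r\le m-2$,
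\begin{equation}\label{gaps}
\begin{gathered}
\theta_m\ge2(s+1)\max(a_{l(m)},2R),\\
\theta_m-\theta_{r+1}\ge2(s+1)\big(a_{l(m)}-a_{i(r)}\big).
\end{gathered}
\end{equation}
On the other hand, each integer lies in at most $C$ of these intervals. Also $x_{\bar m}\le\max(x_1,J+2)\le J+CM$. Thus
\begin{equation}\label{top}
\theta_{\bar m}\le Ca_{l(\bar m)}\le C(\Lambda_N+L).
\end{equation}

For $A\succeq0$, let $n_m(A)$ be the number of its eigenvalues exceeding $\theta_m$. Call $A$ \emph{admissible} if $n_m(A)\le K_m$ for $0\le m\le\bar m$. An admissible matrix has norm at most $\theta_{\bar m}$.

\begin{lem}\label{onestep}
Let $A$ be admissible, $1\le m\le\bar m$ and $B\in\CC$. Outside an event $\Omega_m$ of probability at most $n\delta_m^{2^h}/N$,
$$
(s+1)\widetilde B\preceq\theta_m-\min(A,\theta_{m-1}),
$$
where the minimum is applied to the eigenvalues of $A$.
\end{lem}

\begin{proof}
By invariance, we may assume that $A$ is diagonal with non-increasing entries. Let $l=l(m)$. Outside the event in \eqref{extended}, inequality \eqref{pinch} gives
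$$
\widetilde B\preceq2(a_l\Pi_0-D_{l-1})+4R(1-\Pi_0).
$$
It remains to compare diagonal entries. Let $d$ be the $k$-th entry of $\min(A,\theta_{m-1})$. If $d=0$, use the first line of \eqref{gaps}. Otherwise $\theta_r<d\le\theta_{r+1}$ for some $0\le r\le m-2$, and so $k\le n_r(A)\le K_r\le k_{i(r)}$. The $k$-th coordinate is then in the range of $\Pi_0$, and the $k$-th entry of $D_{l-1}$ is at least $a_{i(r)}$. The second line of \eqref{gaps} applies.
\end{proof}

\subsection{The reservoirs}

The next lemma is a barrier argument for increments supported on subspaces of small dimension, which may change from step to step.

\begin{lem}\label{reservoir}
Let $K,\ell>0$. There is a function $\Psi$ on the positive semi-definite matrices, with $\Psi(0)=\ell$ and $\Psi(S)\ge\Vert S\Vert$, having the following property. For every $S\succeq0$ and every projection $P$ of rank at most $K$, there are $T,W\succeq0$ supported on the range of $P$, with $\Tr T\le4K/\ell$ and $\Tr W\le4$, such that
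$$
\Psi(S+PXP)\le\Psi(S)+\langle W,X\rangle
$$
whenever $X\succeq0$ and $\Vert T^{1/2}XT^{1/2}\Vert\le1$.
\end{lem}

\begin{proof}
Take
$$
\Psi(S)=\min_{u\ge\ell,\ u>\Vert S\Vert}\Big\{u+\frac{\ell^2}K\Tr\big((u-S)^{-1}-u^{-1}\big)\Big\},
$$
and let $G=(u-S)^{-1}$ at the minimizer. The derivative in $u$ is non-negative there, so $\Tr(G^2-u^{-2})\le K/\ell^2$. Since $G^2\succeq u^{-2}$ and $u\ge\ell$, we get $\Tr PG^2\le2K/\ell^2$. By Cauchy--Schwarz, $\Tr PG\le\sqrt2K/\ell$.

Put $T=2PGP$ and $W=2\frac{\ell^2}KPG^2P$. If $X$ is as in the statement, then $Y=G^{1/2}PXPG^{1/2}$ has norm at most $1/2$. Hence $u-S-PXP\succ0$ and $(1-Y)^{-1}\preceq1+2Y$, which gives $\Tr(u-S-PXP)^{-1}\le\Tr G+2\langle PG^2P,X\rangle$.
\end{proof}

\subsection{Distributing the remainders}

Start with $A=0$ and with reservoirs $S_0=\dots=S_{\bar m}=0$. Before step $t$, these matrices are $\mathcal F_{t-1}$-measurable and $A$ is admissible.

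For $0\le m\le\bar m$, let $P_m$ be the spectral projection of $A$ for $(\theta_m,\infty)$. Apply Lemma~\ref{reservoir} to $S_m$ and $P_m$, with $K=K_m$ and $\ell=2^{-m}R$, and call the resulting matrices $T_m$ and $W_m$. Note that $T_{\bar m}=0$. Put $T_{-1}=T^{(t)}$, and $T_m=0$ for $m>\bar m$. Then $\Tr T_m\le\psi_m$ for all $m\ge-1$. We write
$$
\xi_m=\langle T_m,B_t\rangle .
$$

Let $\nu$ be the least $m\ge-1$ with $\xi_m<1$; thus $\nu\le\bar m$. If $\nu=-1$, then $O_t=0$ and nothing is done. Otherwise put $\nu_0=\max(0,\nu-s)$. Split $O_t$ by Lemma~\ref{split} with $T_{\nu_0}$, split what is left with $T_{\nu_0+1}$, and so on. Nothing is left after $T_\nu$, because $\xi_\nu<1$. We obtain at most $s+1$ pieces $X_j\succeq0$, $\nu_0\le j\le\nu$, with
\begin{equation}\label{pieces}
O_t=\sum_jX_j,\qquad\Vert T_j^{1/2}X_jT_j^{1/2}\Vert\le1,\qquad\rank\sum_{i>j}X_i\le\xi_j .
\end{equation}
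Put $X_j=0$ for the other indices, and $Y_j=(1-P_j)X_j(1-P_j)$. By \eqref{pinch},
\begin{equation}\label{dominate}
O_t\preceq2\sum_jP_jX_jP_j+2\sum_jY_j .
\end{equation}
Add $P_jX_jP_j$ to $S_j$ for each $j$, and form $A'=A+\sum_jY_j$. If $A'$ is admissible, it becomes the new $A$. If not, we discard $A'$ and \emph{restart} from $A=0$, keeping the reservoirs.

If $X_j\ne0$, then $j\le\nu$, so $\xi_{j-1}\ge1$. Thus $\langle W_j,X_j\rangle\le\langle W_j,B_t\rangle\xi_{j-1}^\gamma$. By Lemma~\ref{reservoir}, \eqref{holder}, \eqref{psi} and \eqref{summable}, the final reservoirs satisfy
\begin{equation}\label{res-total}
\sum_j\E\Vert S_j\Vert\le\sum_{j\ge0}\big(2^{-j}R+4\kappa^pN\psi_{j-1}^\gamma\big)\le CR .
\end{equation}

\subsection{Estimating the number of restarts}

At step $t$, let $d_{m,t}=n_m(A')-n_m(A)\ge0$.

\begin{lem}\label{count}
For $0\le m\le\bar m$, we have $\sum_{t\le N}\E\,d_{m,t}\le C4^m\delta_{m-1}^{\gamma/4}K_m$.
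\end{lem}

\begin{proof}
Adding a matrix of rank $r$ increases $n_m$ by at most $r$. Hence
\begin{equation}\label{crude}
d_{m,t}\le(s+1)\rank O_t\le(s+1)\xi_{-1}.
\end{equation}
A non-negative integer bounded by $\xi$ is also bounded by $\xi^p$. So $d_{0,t}\le(s+1)\xi_{-1}^p$, and the case $m=0$ follows from \eqref{holder} and \eqref{psi}.

Let $m\ge1$, and let $\Omega_m$ be the event of Lemma~\ref{onestep} for $A$ and $B_t$. The matrix $Z=\theta_m-\min(A,\theta_{m-1})$ is positive semi-definite and commutes with every $P_j$. Outside $\Omega_m$, we therefore have for $j<m$
$$
(s+1)Y_j\preceq Z(1-P_j)\preceq Z(1-P_{m-1})=(\theta_m-A)(1-P_{m-1}).
$$
As there are at most $s+1$ pieces,
$$
A+\sum_{j<m}Y_j\preceq AP_{m-1}+\theta_m(1-P_{m-1}).
$$
The right side has exactly $n_m(A)$ eigenvalues exceeding $\theta_m$. So, outside $\Omega_m$, only the pieces with $j\ge m$ can increase $n_m$, and $d_{m,t}\le(s+1)\rank\sum_{j\ge m}X_j$.

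If $\nu_0<m$, this rank is at most $\xi_{m-1}^p$ by \eqref{pieces}. If $\nu_0\ge m$, then $\nu\ge m+s$, and so $\xi_{m+s-1}\ge1$. Using \eqref{crude} in the latter case and on $\Omega_m$, we arrive at
$$
d_{m,t}\le(s+1)\big(\xi_{m-1}^p+\xi_{-1}\xi_{m+s-1}^\gamma+\xi_{-1}\one_{\Omega_m}\big).
$$
We bound the three terms by \eqref{holder}, \eqref{holder2} and \eqref{psi}. Note that $\psi_{-1}\le2n/R$ and $N\psi_{-1}^p\le4n$. By the choice of $s$ and $h$,
\begin{align*}
N\,\E_{t-1}\xi_{m-1}^p&\le\kappa^pN\psi_{m-1}^p\le C4^m\delta_{m-1}^{\gamma/4}K_m,\\
N\,\E_{t-1}\xi_{-1}\xi_{m+s-1}^\gamma&\le\kappa^p\psi_{-1}N\psi_{m+s-1}^\gamma\le C2^mn\delta_{m+s-1}^{3\gamma/4}\le C2^m\delta_mK_m,\\
N\,\E_{t-1}\xi_{-1}\one_{\Omega_m}&\le\kappa\big(N\psi_{-1}^p\big)^{1/p}\big(n\delta_m^{2^h}\big)^{\gamma/p}\le C\delta_mK_m .
\end{align*}
The lemma follows, since $\delta_m\le\delta_{m-1}^{\gamma/4}$.
\end{proof}

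Before each restart, some $n_m$ has grown from $0$ to more than $K_m$. The number of restarts is thus at most $\sum_{m,t}d_{m,t}/K_m$. By Lemma~\ref{count} and \eqref{summable}, its expectation is at most $C$.

The sum of all the $Y_j$ over all steps equals the final $A$ plus the discarded matrices. Each of these has norm at most $\theta_{\bar m}+2(s+1)R$. Combining this with \eqref{dominate}, \eqref{res-total} and \eqref{top}, we conclude that
$$
\E\Big\Vert\sum_{t\le N}O_t\Big\Vert\le C(R+\theta_{\bar m})\le C(\Lambda_N+L).
$$
Theorem~\ref{overflow} is proved.\qed

\section{Families with the same projection tails}

In this section we prove Theorem~\ref{tails}. All profiles are taken for sample size $n$. The probability allowed at step $j\le J$ is then $k_{j-1}/n=2^{-2^{j-1}}\ge n^{-1/2}$.

\subsection{The general comparison}

We may assume $J\ge1$. Let $(a_j)$ be the profile of $\CC$, let $\Lambda=a_J$, and fix $1\le j<J$. For $B\in\CC$ and $i<j$,
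$$
\PP\big(\Vert\Pi_iB\Pi_i\Vert>a_{j+1}-a_i\big)\le k_j/n .
$$
By assumption, the same holds for $B\in\CC'$. Outside an event of probability $jk_j/n\le k_{j-1}/n$, we thus have
$$
\Vert\Pi_iB\Pi_i\Vert\le y_i:=a_{j+1}-a_i+\Lambda/J\qquad\text{for all }i<j .
$$
The $y_i$ are non-increasing and lie in $[\Lambda/J,2\Lambda]$. Cut $\{0,\dots,j-1\}$ into at most $\omega=\lceil\log_2(4J)\rceil$ intervals, on each of which $y_i$ varies by a factor at most $2$. Then \eqref{pinch} gives $\Pi_0B\Pi_0\preceq2\omega\sum_{i<j}y_i\Delta_{i,j}$. With $a_{J+1}=a_J$, Lemma~\ref{compare} applies to $\CC'$ and
$$
\mu_j=R_n(\CC')\big(1+2\cdot\one_{\{j=J\}}\big)+2\omega\big(a_j+a_{j+1}+j\Lambda/J\big).
$$
Since $R_n(\CC')\le Cn\le C\Lambda$, this proves (i).

\subsection{Construction of the two families}

Let $n$ be large and $w=n/J$. For $i<J$, let $\vartheta_i$ be independent, with $\vartheta_i$ uniform on the unit sphere of the range of $\Pi_i-\Pi_{i+1}$. This range has dimension at least $k_i/4$. For $0\le l\le J-4$, put
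$$
Z_l=\sqrt w\sum_{i\le l}\vartheta_i,\qquad\pi_l=\Big(\frac{k_l}{4n}\Big)^2,\qquad
\Gamma_l=\zeta Z_lZ_l\tp+I_n-\pi_l\,\E Z_lZ_l\tp,
$$
where $\zeta$ is an independent Bernoulli variable of mean $\pi_l$. For unit $x$, we have $\E\langle Z_l,x\rangle^2\le4n/k_l$ and $\E\langle Z_l,x\rangle^4\le3(4n/k_l)^2$. Hence
$$
\Gamma_l\succeq\zeta Z_lZ_l\tp,\qquad\E\Gamma_l=I_n,\qquad\Vert\Gamma_l\Vert\le n+1,\qquad\E\langle\Gamma_lx,x\rangle^2\le9 .
$$

Given $l$, a projection $P$ of rank $k\ge1$ and $0<y\le n+1$, put $\pi=\PP(\Vert P\Gamma_lP\Vert\ge y)$ and
\begin{equation}\label{spherical}
B=\zeta'\,y\,uu\tp+I_n-\frac{\pi y}kP .
\end{equation}
Here $u$ is uniform on the unit sphere of the range of $P$, and $\zeta'$ is an independent Bernoulli variable of mean $\pi$. Markov's inequality for $\langle P,\Gamma_l\rangle$ gives $\pi y\le k$ and $\pi y^2\le9k^2$. So $B\succeq0$, $\E B=I_n$, $\Vert B\Vert\le2n$, and (MWR) holds with $p=2$ and $\kappa=7$.

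Let $\CC$ consist of all rotations of the laws \eqref{spherical}. Let $\CC'$ consist of $\CC$ and all rotations of the laws of the $\Gamma_l$. Since \eqref{spherical} satisfies $\PP(\Vert PBP\Vert\ge y)\ge\pi$, the two families have the same projection tails. By Corollary~\ref{bounded}, part (ii) follows from the next two lemmas.

\begin{lem}
$\Lambda_n(\CC')\ge C^{-1}n\log J$.
\end{lem}

\begin{proof}
Let $(a_j)$ be the profile of $\CC'$, and take $4\le j\le J$ and $l=j-4$. Since $\pi_l>k_{j-1}/n$, inequality \eqref{step} with $\mu=a$ holds for some realization of $\Gamma_l$ with $\zeta=1$. For it, $Z_lZ_l\tp\preceq\sum_{i<j}(a_j-a_i)\Delta_{i,j}$, which means that
$$
\sum_{i\le j-4}\frac w{a_j-a_i}\le1 .
$$
Sum over $j$, and group the terms according to $d=j-i$. As $\sum_{j=d}^J(a_j-a_{j-d})\le d\,a_J$, the Cauchy--Schwarz inequality gives
$$
J\ge w\sum_{d=4}^J\frac{(J-d+1)^2}{d\,a_J}\ge\frac{wJ^2\log J}{Ca_J}.
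$$
This is the claim, since $wJ=n$.
\end{proof}

\begin{lem}
$\Lambda_n(\CC)\le Cn$.
\end{lem}

\begin{proof}
We apply Lemma~\ref{compare} with $\mu_j=2n+(C_1+1)wj$, for a large universal constant $C_1$. Fix $1\le j\le J$ and a rotation of a law \eqref{spherical}, so that $B\preceq\zeta'y\,uu\tp+I_n$ with $u$ uniform on the unit sphere of a $k$-dimensional subspace. There is nothing to check if $y\le C_1w$ or $\pi\le k_{j-1}/n$, so assume the contrary. Then $y>1$, hence $n^{-1/2}\le k_{j-1}/n<\pi\le\pi_l$ and $l<j$.

Let $i$ be the largest index in $\{0,\dots,l\}$ with $k_i\ge k$, or $i=0$ if there is none. Recall that $k_r\ge\sqrt n\ge\log n$ for $r<J$. By \eqref{sphere}, outside an event of probability $J/n<\pi$, we have $\Vert P\vartheta_r\Vert_2^2\le64k_i/k_r$ for all $r<i$, and then
$$
\Vert PZ_l\Vert_2\le\sqrt{w(l-i+1)}+8\sqrt w\sum_{r<i}\sqrt{k_i/k_r}\le C\sqrt{w(l-i+1)} .
$$
The definition of $\pi$ now forces $y\le Cw(l-i+1)\le Cw(j-i)$. As $y>C_1w$, it follows that $i<l$, and so $k>k_{i+1}$.

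By \eqref{sphere} again, outside an event of probability $J/n\le k_{j-1}/n$, we have $\Vert\Pi_ru\Vert_2^2\le16k_r/k_{i+1}\le32\cdot2^{i-r}$ for all $i<r<j$. Using $\frac{j-i}{j-r}\le1+(r-i)_+$, we get
$$
\sum_{r<j}\frac{y\Vert\Delta_{r,j}u\Vert_2^2}{C_1w(j-r)}\le\frac C{C_1}\Big(1+\sum_{d\ge1}(1+d)2^{-d}\Big)\le1 .
$$
This says that $y\,\Pi_0uu\tp\Pi_0\preceq\sum_{r<j}C_1w(j-r)\Delta_{r,j}$. Adding $\Pi_0\preceq w\Pi_0$ gives \eqref{step}. Hence $\Lambda_n(\CC)\le\mu_J\le Cn$.
\end{proof}

\end{document}
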